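\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{example}{Example}

\title{Learning Constrained and Multi-Objective Markov Decision Processes: A Counterexample and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Gattami, Bai and Aggarwal that maximin $Q$-learning finds optimal stationary policies for constrained and multi-objective Markov decision processes. A three-state example shows that the theorem is false as stated, for discounted as well as expected average rewards. We then prove the intended guarantee, with no additional hypothesis on the process, for a different model-free recursion. Along one trajectory that visits every state-action pair infinitely often, its table converges with probability 1, and the policy read from the limit is exactly optimal. One short argument covers both reward criteria. Beyond basic facts about finite Markov chains, it uses only the convergence of nonnegative supermartingales.
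\end{abstract}

\section{Introduction}

\subsection{Motivation}
A learning agent often has to meet several requirements at once, in an environment whose dynamics it does not know. Given reward functions $r^1,\dots,r^J$ and an initial state $s_0$, it looks for a stationary policy under which
\begin{equation}\label{dis}
\E\left(\sum_{k=0}^\infty \gamma^k r^j(s_k,a_k)\right)\ge 0,\qquad j=1,\dots,J,
\end{equation}
where $0<\gamma<1$, or under which
\begin{equation}\label{ave}
\lim_{T\to\infty}\E\left(\frac1T\sum_{k=0}^{T-1} r^j(s_k,a_k)\right)\ge 0,\qquad j=1,\dots,J.
\end{equation}
It is enough to maximize the smallest of the $J$ left-hand sides. This suggests keeping one $Q$-table for each requirement and playing a maximin strategy in every state. The next example indicates what can go wrong.

\begin{example}[Shared Transmitter]\label{eg:radio}
A transmitter serves one of two users in each time slot, and each user demands a minimum throughput. In some states the channel favors the first user, and in others the second. When the demands are high, they can be met only by serving whoever has the better channel. A maximin strategy computed state by state divides the slots of each state between the users, and so wastes capacity.
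\end{example}

\subsection{Previous Work}
\citet{GBA}, abbreviated GBA below, cast (\ref{dis}) and (\ref{ave}) as \emph{Markov-Bandit games}, in which an opponent picks the index $j$ once and for all. Their main results, Theorems 4 and 6, say that maximin $Q$-learning converges to a table whose statewise maximin policy solves the problem. They use a stochastic contraction lemma for discounted rewards and the asynchronous ODE method for average rewards. All references to GBA are to the arXiv text. It is known that Bellman's principle can fail under constraints \citep{haviv} or nonlinear scalarization \citep{roijers}, and that a greedy policy for the optimally weighted reward need not be maximin \citep{park}. Our examples are in this spirit, though we know of no earlier refutation of these two theorems.

When the model is known, the problem is a linear program over occupation measures \citep{altman}. One can solve this program for an estimated model, at the price of storing the transition probabilities. Among model-free results, the closest to ours is that of \citet{zheng}, who prove almost sure convergence to an optimal occupation measure. They treat discounted rewards, assume a generative model and a known Slater margin, and update six coupled vectors. Their proof combines a stability theorem for a projected saddle flow with the ODE method. \citet{jin} treat constrained average rewards by stochastic mirror descent. Given a generative model and a mixing time bound, they reach a prescribed accuracy with averaged iterates. For last-iterate methods in the discounted case, see also \citet{ding} and \citet{lu}.

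The ingredients of our argument are known. \citet{abbasi} run stochastic gradient descent on occupation measures with penalized flow constraints, and they bound the error of the induced policy by the flow residual, as we do in Lemma~\ref{flow}. Using two samples to differentiate a squared residual is due to \citet{baird}, and collecting samples in rounds follows \citet{kearns}. Our step size condition is of the kind used for penalty schemes by \citet{attouch}; see \citet{nedic} for a stochastic penalty method with almost sure convergence. The last step of the proof is the stochastic quasi-Fej\'er argument \citep{ermoliev,robbins,combettes}, which we write out.

\subsection{Contributions}
We show that Theorems 4 and 6 of GBA are false, so we cannot offer a proof of them as printed. We also show that the $Q$-table of an optimal policy does not contain enough information to recover an optimal policy.

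We prove instead the guarantee that those theorems were meant to provide: model-free learning from one trajectory, with memory of the order of one $Q$-table, that converges with probability 1 to an optimal stationary policy under either criterion. Our recursion is not $Q$-learning, since its table is an occupation measure. It needs no Slater condition, no uniqueness of the optimum, no known bound on rewards or mixing times, and no lower bound on visit frequencies.

The proof is short for three reasons. The iterates lie in a simplex, so they are automatically bounded. There are no dual iterates, so the squared distance to an optimal table serves as the Lyapunov function, and no differential equation appears. Finally, average rewards are the case $\gamma=1$ of the same computation.

\subsection{Notation}
\begin{tabular}{ll}
$[J]$ & $\{1,\dots,J\}$.\\
$e_s$ & The unit vector of $\R^S$ at the state $s$.\\
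$\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\|\cdot\|_1$ & Euclidean inner product, Euclidean norm, and $\ell_1$ norm.\\
$X$ & The simplex of probability distributions on $S\times A$.\\
$\Proj$ & Euclidean projection onto $X$.\\
$R_o$ & The vector $R(\cdot,\cdot,o)\in\R^{S\times A}$.
\end{tabular}

\subsection{Outline}
Section~\ref{probform} fixes the model and the assumptions. Section~\ref{games} states the negative and the positive results for Markov-Bandit games, and Section~\ref{cmdp} applies the latter to constrained problems. The counterexamples are worked out in Section~\ref{examples}, and Section~\ref{conc} concludes. The Appendix contains the convergence proof.

\section{Problem Formulation}\label{probform}
Let $(S,A,P)$ be a Markov decision process (MDP) with finitely many states and actions. Write $\Pi$ for the compact set of stationary randomized policies, and $P_\pi(s,s_+)=\sum_a\pi(a\mid s)P(s,a,s_+)$.

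The agent does not know $P$ or the rewards. It learns from one trajectory $s_1,a_1,s_2,a_2,\dots$, which may start anywhere, and it observes the rewards of each pair that it plays. Its actions may depend on the past in any way. If $\G_k$ denotes the history up to and including $a_k$, then
\begin{equation}\label{markov}
\Prob(s_{k+1}=s_+\mid\G_k)=P(s_k,a_k,s_+).
\end{equation}

The first two assumptions are those of GBA for discounted and for average rewards, respectively. We need the first only to obtain convergence of the policy in \emph{every} state.

\begin{assump}[Irreducibility]\label{irr}
The chain $P_\pi$ is irreducible for each $\pi\in\Pi$.
\end{assump}

\begin{assump}[Recurrent state]\label{rec}
Some state $s^*$ is recurrent for all the chains $P_\pi$, $\pi\in\Pi$.
\end{assump}

\begin{assump}[Exploration]\label{expl}
With probability 1, each pair $(s,a)$ is played infinitely often.
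\end{assump}

Assumption~\ref{expl} follows from condition (9) of GBA in the discounted case, and from their Assumption 5 in the average case.

Under Assumptions~\ref{rec} and~\ref{expl}, every $P_\pi$ has a single recurrent class. Indeed, suppose that a recurrent class $D$ misses $s^*$, and change $\pi$ to the uniform policy outside $D$. Then $D$ is still closed, and by Assumption~\ref{expl} it can be reached from $s^*$. This makes $s^*$ transient, a contradiction.

\section{Reinforcement Learning for Zero-Sum Markov-Bandit Games}\label{games}
A Markov-Bandit game adds to the MDP a finite set $O$ of opponent actions and a reward $R:S\times A\times O\to\R$. We let $\gamma=1$ stand for average rewards. For a policy $\pi$ started at $s_0$, put
\[
V^\pi(o)=
\begin{cases}
(1-\gamma)\,\E\left(\sum_{k=0}^\infty\gamma^kR(s_k,a_k,o)\right), & 0<\gamma<1,\\[1ex]
\lim_{T\to\infty}\E\left(\frac1T\sum_{k=0}^{T-1}R(s_k,a_k,o)\right), & \gamma=1,
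\end{cases}
\]
and
\[
V(\pi)=\min_{o\in O}V^\pi(o),\qquad v=\sup_{\pi\in\Pi}V(\pi).
\]
We call $\pi$ \emph{optimal} if $V(\pi)=v$.

\subsection{Maximin $Q$-Learning}
GBA assert that their iterates converge to a solution $Q^\star$ of a Bellman equation, namely their (8) for $\gamma<1$ and their (15) for $\gamma=1$. They further assert that an optimal policy is given by
\begin{equation}\label{greedy}
\pi(\cdot\mid s)\in\argmax_{p}\,\min_{o\in O}\sum_a p(a)\,Q^\star(s,a,o),\qquad s\in S,
\end{equation}
where $p$ ranges over the distributions on $A$. These assertions cannot both hold.

\begin{prp}\label{false}
There is a game with three states that satisfies Assumptions~\ref{irr} and~\ref{rec} and has the following property for every $\gamma\in(0,1]$. Its value is $v=2\gamma/3$, but every policy obtained by (\ref{greedy}) from a solution of the Bellman equation has $V(\pi)\le-\gamma/6$. Theorems 4 and 6 of GBA fail on this game.
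\end{prp}

It does not help to replace (\ref{greedy}) by another rule.

\begin{prp}\label{noinfo}
For every $\gamma\in(0,1]$ there are two games that differ only in $P$, satisfy Assumptions~\ref{irr} and~\ref{rec}, and have no optimal policy in common, although all their optimal policies have the same $Q$-table.
\end{prp}

Both propositions are proved in Section~\ref{examples}.

\subsection{Discounted and Expected Average Rewards}
We therefore learn a table $x\in X$ that says how often each pair should be played. Its policy and its nominal value are
\[
\pi_x(a\mid s)=\frac{x(s,a)}{\sum_{a'}x(s,a')},\qquad \varphi(x)=\min_{o\in O}\langle R_o,x\rangle,
\]
where $\pi_x(\cdot\mid s)$ is uniform if the denominator vanishes. To a transition from $s$ to $s_+$ we attach the vector
\[
b(s,s_+)=e_s-\gamma e_{s_+}-(1-\gamma)e_{s_0}.
\]
Let $B$ be the matrix whose column $(s,a)$ is $\sum_{s_+}P(s,a,s_+)\,b(s,s_+)$. Then $Bx=0$ is the usual flow constraint. The recursion will increase $\varphi(x)$ slowly and decrease $\|Bx\|^2$ more quickly.

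Since $B$ is unknown, we cut the trajectory into \emph{rounds} $t=1,2,\dots$. A round ends as soon as every pair has been played at least twice in it. Let $\hat s_t(s,a)$ and $\tilde s_t(s,a)$ be the states that follow the first and the second play of $(s,a)$ in round $t$. Let $\hat B_t$ and $\tilde B_t$ be the matrices with columns $b(s,\hat s_t(s,a))$ and $b(s,\tilde s_t(s,a))$. Note that all of $R$ has been observed by the end of the first round.

\begin{assump}[Learning rates]\label{lr}
The deterministic numbers $0<\beta_t\le\alpha_t$ satisfy
\[
\sum_t\beta_t=\infty,\qquad \sum_t\left(\alpha_t^2+\frac{\beta_t^2}{\alpha_t}\right)<\infty.
\]
\end{assump}

The choice $\alpha_t=t^{-2/3}$, $\beta_t=t^{-1}$ works for every game.

\begin{thm}\label{main}
Let $\gamma\in(0,1]$. Suppose that Assumptions~\ref{expl} and~\ref{lr} hold, and also Assumption~\ref{rec} if $\gamma=1$. Starting from any $x_1\in X$, at the end of round $t$ set
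\begin{equation}\label{update}
\begin{aligned}
o_t&=\argmin_{o\in O}\,\langle R_o,x_t\rangle,\\
x_{t+1}&=\Proj\left(x_t+\beta_tR_{o_t}-\alpha_t\hat B_t^\top\tilde B_tx_t\right),
\end{aligned}
\end{equation}
with ties broken in a fixed order. Then, with probability 1:
\begin{enumerate}
\item $x_t$ converges to a table $x^\star$, and the policy $\pi^\star=\pi_{x^\star}$ is optimal;
\item $V(\pi_{x_t})\to v$ and $\varphi(x_t)\to v$;
\item if Assumption~\ref{irr} holds, then $\pi_{x_t}\to\pi^\star$.
\end{enumerate}
\end{thm}

If there are several optimal policies, the limit may depend on the trajectory.

\section{Reinforcement Learning for Constrained Markov Decision Processes}\label{cmdp}
Throughout this section, $O=[J]$ and $R(s,a,j)=r^j(s,a)$.

\subsection{Discounted Rewards}
The next result replaces Theorem 4 of GBA.

\begin{thm}\label{maindis}
Let $0<\gamma<1$, let Assumptions~\ref{expl} and~\ref{lr} hold, and let $x_t$ be given by (\ref{update}). With probability 1, $x_t$ converges to a table $x^\star$ whose policy $\pi^\star$ maximizes the smallest left-hand side in (\ref{dis}) over $\Pi$. The constraints (\ref{dis}) are feasible if and only if $\varphi(x^\star)\ge0$, and in that case $\pi^\star$ satisfies them.
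\end{thm}

\begin{proof}
The smallest left-hand side in (\ref{dis}) is $V(\pi)/(1-\gamma)$, so $\pi$ is feasible exactly when $V(\pi)\ge0$. By Theorem~\ref{main}, $x_t\to x^\star$ and $\varphi(x^\star)=V(\pi^\star)=\max_\pi V(\pi)$.
\end{proof}

The optimal policy depends on $s_0$ in general. To cover all initial states, run one copy of (\ref{update}) for each of them on the same trajectory.

\subsection{Expected Average Rewards}
The next result replaces Theorem 6 of GBA.

\begin{thm}\label{mainave}
Let Assumptions~\ref{rec}, \ref{expl} and~\ref{lr} hold, and let $x_t$ be given by (\ref{update}) with $\gamma=1$. Then the conclusions of Theorem~\ref{maindis} hold for the constraints (\ref{ave}), from every initial state.
\end{thm}

\begin{proof}
The smallest left-hand side in (\ref{ave}) is $V(\pi)$. It does not depend on the initial state, because $P_\pi$ has a single recurrent class. Apply Theorem~\ref{main} as before.
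\end{proof}

\begin{algorithm}[tb]
\caption{Constrained MDP with Discounted ($\gamma<1$) or Average ($\gamma=1$) Rewards}
\label{alg}
\begin{algorithmic}[1]
\STATE Let $x$ be uniform on $S\times A$
\FOR{$t=1,2,\dots$}
\STATE Act until each $(s,a)$ has been played twice; record its rewards and its successors $\hat s(s,a)$, $\tilde s(s,a)$
\STATE $j\leftarrow\argmin_{i\in[J]}\sum_{s,a}x(s,a)\,r^i(s,a)$
\STATE $u\leftarrow\sum_{s,a}x(s,a)\,b(s,\tilde s(s,a))$
\STATE $x(s,a)\leftarrow x(s,a)+t^{-1}r^j(s,a)+t^{-2/3}\big(\gamma u(\hat s(s,a))+(1-\gamma)u(s_0)-u(s)\big)$ for all $(s,a)$
\STATE $x\leftarrow\Proj(x)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} spells out the recursion. It stores $O(|S||A|J)$ numbers and discards the observed transitions after each round. Under Assumption~\ref{irr}, line 3 may follow $\pi_x$ with probability $1-1/t$ and a uniform action otherwise. Every round then ends almost surely, so Assumption~\ref{expl} holds, and the policy actually played converges to $\pi^\star$ as well.

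\section{Examples}\label{examples}

\subsection{Shared Transmitter: Proof of Proposition~\ref{false}}
We put numbers into Example~\ref{eg:radio}. Let $S=\{0,1,2\}$, $A=O=\{1,2\}$ and $s_0=0$, and let every transition probability be $1/3$. Assumptions~\ref{irr} and~\ref{rec} clearly hold. The reward vectors $(R(s,a,1),R(s,a,2))$ are
\[
\begin{array}{c|ccc}
 & s=0 & s=1 & s=2\\ \hline
a=1 & (0,0) & (6,-4) & (1,-4)\\
a=2 & (0,0) & (-4,1) & (-4,6)
\end{array}
\]
With $p_s=\pi(1\mid s)$, we have for all $\gamma\in(0,1]$
\[
V^\pi(1)=\frac\gamma3(10p_1+5p_2-8),\qquad V^\pi(2)=\frac\gamma3(7-5p_1-10p_2).
\]
A minimum is at most an average, so
\begin{equation}\label{avg}
V(\pi)\le\frac\gamma6\big(5(p_1-p_2)-1\big).
\end{equation}
Hence $v=2\gamma/3$, attained at $(p_1,p_2)=(1,0)$.

The law of the next state does not depend on $(s,a)$. Every solution of either Bellman equation therefore has the form $Q^\star(s,a,o)=R(s,a,o)+c_o$ for some constants $c_1,c_2$. In states 1 and 2, rule (\ref{greedy}) maximizes
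\[
\min\{10p_1-4+c_1,\ 1-5p_1+c_2\}\quad\text{and}\quad\min\{5p_2-4+c_1,\ 6-10p_2+c_2\}.
\]
The maximizers are the points of $[0,1]$ nearest to $(5+c_2-c_1)/15$ and $(10+c_2-c_1)/15$, respectively. Thus $p_1\le p_2$, and (\ref{avg}) gives $V(\pi)\le-\gamma/6$. The constrained problem is strictly feasible, yet this policy violates a constraint. The alternative rule in equation (7) of GBA, a best response to one fixed $o^\star$, gives $p_1=p_2$ and fails as well.

So the conclusions of Theorems 4 and 6 of GBA fail on this game, however the iterates are generated. It remains to check that their hypotheses on the updates can be met. For Theorem 6, draw the pairs $(a_k,o_k)$ independently and uniformly, and use the learning rates $1/k$.

For Theorem 4, take $\gamma=7/8$, so that the policy $(p_1,p_2)=(1,0)$ is strictly feasible from every initial state. Use independent uniform actions, the learning rates $1/(k+2)$, and $Q_0=R$. Their recursion (10) moves $Q_k(s_k,a_k,o_k)$ towards
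\begin{equation}\label{target}
R(s_k,a_k,o_k)+\gamma\operatorname{val}Q_k(s_{k+1},\cdot,\cdot),
\end{equation}
where $\operatorname{val}$ is the value of a matrix game and $o_k$ is a best reply to the maximin strategy at $s_{k+1}$. The matrices $R(s,\cdot,\cdot)$ have values $0,-\frac23,-\frac23$. Since $\frac78(\frac23+\frac{14}3)=\frac{14}3$, induction gives $R-\frac{14}3\le Q_k\le R$. In states 1 and 2, both diagonal entries of $Q_k$ therefore exceed both off-diagonal entries. The maximin strategy there equalizes the two columns, and we may choose $o_k$ by a fair coin. For each triple $(s,a,o)$, the events
\[
\{s_k=s,\ a_k=a,\ s_{k+1}\ne0,\ o_k=o\},\qquad k=2,4,6,\dots,
\]
are independent and have probability $1/18$. Hence their condition (9) holds almost surely. \qed

\medskip
The target (\ref{target}) is that of minimax $Q$-learning \citep{littman}, whose opponent may change $o$ at every step. The proof in Appendix A of GBA uses the inequality
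\[
\E\big(Q_k(s_+,\pi_k(s_+),o_k)\big)\ge\E\big(Q_k(s_+,\pi^\star(s_+),o_k)\big).
\]
This treats the maximin strategy $\pi_k$ as a best response to the pure action $o_k$, which is false already for matching pennies. The same step occurs in their Appendix B.

\subsection{Two Games with One Table: Proof of Proposition~\ref{noinfo}}
Let $S=\{0,1,2\}$, $A=\{-1,1\}$, $O=\{1,2\}$ and $s_0=0$. Let $R(s,a,1)=-R(s,a,2)$ equal $0$, $1$ and $a$ in states $0$, $1$ and $2$, respectively. Regardless of $(s,a)$, the next state has law $\nu=(\frac13,\frac13,\frac13)$ in the first game and $\nu=(\frac14,\frac14,\frac12)$ in the second.

If $m$ is the mean action of $\pi$ in state 2, then $V(\pi)=-\gamma|\nu(1)+\nu(2)m|$. So optimality means $m=-1$ in the first game and $m=-\frac12$ in the second. Under an optimal policy of either game, the expected rewards vanish at every step $k\ge1$, whatever the initial pair. Its table $Q(s,a,o)=\sum_{k\ge0}\gamma^k\,\E(R(s_k,a_k,o))$, computed from the initial pair $(s,a)$, is therefore equal to $R$. \qed

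\section{Conclusions}\label{conc}
Statewise maximin $Q$-learning does not solve constrained Markov decision processes, because it cannot trade one objective against another across states. A projected gradient step on the occupation measure does solve them, for discounted and average rewards alike, and its convergence follows from one supermartingale inequality.

The guarantee is asymptotic, like the one it replaces, and the constraints may be violated during learning. Natural next steps are a finite-time bound for the last iterate, and a variant that updates after every transition and has an equally short proof.

\appendix

\section{Proof of Theorem~\ref{main}}
We use two textbook facts. First, a nonnegative supermartingale converges almost surely to a finite limit. Second, a finite Markov chain with a single recurrent class has a unique stationary distribution. This distribution spans the invariant vectors of the transposed transition matrix, is positive on the recurrent class, and gives the long-run expected visit frequencies from any initial state.

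The first lemma says that a table which almost satisfies the flow constraint almost earns its nominal value.

\begin{lem}\label{flow}
\leavevmode
\begin{enumerate}
\item[(i)] For each $\pi\in\Pi$ there is $x\in X$ with $Bx=0$ and $\varphi(x)=V(\pi)$.
\item[(ii)] There is $K\ge 0$ such that $|\varphi(x)-V(\pi_x)|\le K\|Bx\|$ for all $x\in X$.
\item[(iii)] Under Assumption~\ref{irr}, each $x\in X$ with $Bx=0$ gives positive mass to every state.
\end{enumerate}
\end{lem}

\begin{proof}
Put $M_\pi=I-\gamma P_\pi^\top$. Let $\mu^\pi=(1-\gamma)\sum_{k\ge0}(\gamma P_\pi^\top)^ke_{s_0}$ if $\gamma<1$, and let $\mu^\pi$ be the stationary distribution of $P_\pi$ if $\gamma=1$. In both cases $\mu^\pi$ is a distribution on $S$ with
\[
M_\pi\mu^\pi=(1-\gamma)e_{s_0},\qquad V^\pi(o)=\sum_{s,a}\mu^\pi(s)\,\pi(a\mid s)\,R(s,a,o).
\]
If $x(s,a)=\mu(s)\pi(a\mid s)$ for a distribution $\mu$, then the definition of $B$ gives
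\[
Bx=M_\pi\mu-(1-\gamma)e_{s_0}=M_\pi(\mu-\mu^\pi).
\]
Taking $\mu=\mu^\pi$ proves (i).

The kernel of $M_\pi$ is trivial if $\gamma<1$ and is spanned by $\mu^\pi$ if $\gamma=1$. So it contains no nonzero vector whose entries sum to zero. The continuous function $(\pi,u)\mapsto\|M_\pi u\|$ is thus positive on the compact set where $\pi\in\Pi$, $\sum_su(s)=0$ and $\|u\|_1=1$. Let $\kappa>0$ be a lower bound for it there. For any $x\in X$, with state marginal $\mu$ and policy $\pi=\pi_x$, we obtain
\[
\|\mu-\mu^\pi\|_1\le\|Bx\|/\kappa .
\]
Hence $|\langle R_o,x\rangle-V^\pi(o)|\le K\|Bx\|$ for every $o$, with $K=\max|R|/\kappa$, and (ii) follows. If $Bx=0$, then $\mu=\mu^\pi$, which is positive when $P_\pi$ is irreducible. This proves (iii).
\end{proof}

The second lemma says that the sampled gradient is unbiased. By Assumption~\ref{expl}, round $t$ begins at an almost surely finite stopping time $\tau_t$. Put $\F_t=\G_{\tau_t}$, so that $x_t$ and $o_t$ are $\F_t$-measurable.

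\begin{lem}\label{unbiased}
$\E(\hat B_t^\top\tilde B_t\mid\F_t)=B^\top B$.
\end{lem}

\begin{proof}
Let $\xi$ be a column of $\hat B_t-B$ and $\xi'$ a column of $\tilde B_t-B$. They are determined by the transitions made at two different stopping times $\sigma,\sigma'\ge\tau_t$. By (\ref{markov}), $\E(\xi\mid\G_\sigma)=0$ and $\E(\xi'\mid\G_{\sigma'})=0$. Moreover, $\xi1_{\{\sigma<\sigma'\}}$ is $\G_{\sigma'}$-measurable and $\xi'1_{\{\sigma'<\sigma\}}$ is $\G_\sigma$-measurable. Therefore $\xi$, $\xi'$ and $\langle\xi,\xi'\rangle$ all have mean zero given $\F_t$. Expanding each entry of $\hat B_t^\top\tilde B_t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{flow}(i) and (ii), the maximum of $\varphi$ on the compact set $\{x\in X:Bx=0\}$ equals $v$. Let $X^\star$ be the nonempty set of maximizers, and define
\[
g(x)=v-\varphi(x)+(K+1)\|Bx\|.
\]
Lemma~\ref{flow}(ii) gives
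\begin{equation}\label{gap}
g(x)\ge\big(v-V(\pi_x)\big)+\|Bx\|,
\end{equation}
and both terms on the right are nonnegative. So $g$ is continuous and nonnegative on $X$, and it vanishes exactly on $X^\star$.

Fix $y\in X^\star$. Then $By=0$ and $\langle R_{o_t},y\rangle\ge v$, while $\langle R_{o_t},x_t\rangle=\varphi(x_t)$. Since $\beta_t\le\alpha_t$, the vector added to $x_t$ in (\ref{update}) has squared norm at most $C\alpha_t^2$ for a constant $C$. Projection does not increase the distance to $y$. Expanding the square and using Lemma~\ref{unbiased}, we find
\begin{align*}
\E\big(\|x_{t+1}-y\|^2\mid\F_t\big)-\|x_t-y\|^2
&\le2\beta_t\langle R_{o_t},x_t-y\rangle-2\alpha_t\langle Bx_t,Bx_t-By\rangle+C\alpha_t^2\\
&\le2\beta_t\big(\varphi(x_t)-v\big)-2\alpha_t\|Bx_t\|^2+C\alpha_t^2\\
&=-2\beta_tg(x_t)+2(K+1)\beta_t\|Bx_t\|-2\alpha_t\|Bx_t\|^2+C\alpha_t^2\\
&\le-2\beta_tg(x_t)+\delta_t,
\end{align*}
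where $\delta_t=(K+1)^2\beta_t^2/(2\alpha_t)+C\alpha_t^2$ comes from maximizing the quadratic in $\|Bx_t\|$. By Assumption~\ref{lr}, $\sum_t\delta_t<\infty$. Hence
\[
\|x_t-y\|^2+2\sum_{i<t}\beta_ig(x_i)+\sum_{i\ge t}\delta_i
\]
is a nonnegative supermartingale, and it converges almost surely. Its middle term is nondecreasing and its last term tends to zero. So, almost surely,
\[
\sum_t\beta_tg(x_t)<\infty\qquad\text{and}\qquad\|x_t-y\|\ \text{converges}.
\]
With probability 1 this holds simultaneously for all $y$ in a countable dense subset of $X^\star$, and then, by the triangle inequality, for all $y\in X^\star$.

Fix such an outcome. Since $\sum_t\beta_t=\infty$, we have $\liminf_tg(x_t)=0$. By compactness, a subsequence of $x_t$ converges to a point $x^\star$ with $g(x^\star)=0$, that is, $x^\star\in X^\star$. The sequence $\|x_t-x^\star\|$ converges and has a subsequence tending to zero, so $x_t\to x^\star$.

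It follows that $\varphi(x_t)\to v$ and $g(x_t)\to g(x^\star)=0$. By (\ref{gap}), $V(\pi_{x^\star})=v$ and $V(\pi_{x_t})\to v$. Finally, under Assumption~\ref{irr}, Lemma~\ref{flow}(iii) shows that $x\mapsto\pi_x$ is continuous at $x^\star$, so $\pi_{x_t}\to\pi^\star$.
\end{proof}

\end{document}
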